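# Differential approximation of MIN SET COVER: a threshold at $\log^2 m/m$ under the randomized Satisfiability Hypothesis

Claude

*Autonomous unpublished manuscript*

**Abstract.** For MIN SET COVER with $m$ sets and $n$ elements, exhaustive search achieves differential ratio $s/m$ in time $2^{s}\,\mathrm{poly}(m,n)$. We ask for which $s$ this exponential cost is real. For every fixed $c<2$, we give a randomized algorithm, polynomial in $m$ and $n$, with ratio $(\log m)^c/m$. The best general ratio previously known to us is $\Omega(\log m/m)$. For every fixed $c>2$ and $\varepsilon>0$, we show that ratio $(\log m)^c/m$ cannot be achieved in time $2^{(\log m)^{c-\varepsilon}}\mathrm{poly}(m,n)$, assuming the randomized Satisfiability Hypothesis. Both results apply equally to maximum independent set in hypergraphs with $m$ vertices.

## 1 Introduction

An instance of MIN SET COVER is a family $\mathcal S$ of $m$ sets covering a ground set of $n$ elements. The *differential ratio* of a cover $\mathcal S'$ is $(m-|\mathcal S'|)/(m-|\mathcal S^*|)$, where $\mathcal S^*$ is a smallest cover. Regard the sets as vertices, and let each element define the edge formed by the sets that contain it. The sets left unused by a cover then form an *independent set* of this hypergraph, that is, a set of vertices containing no edge. The differential ratio is the usual ratio for maximum independent set.

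Bourgeois, Escoffier and Paschos [3] study the exponential time needed to reach a given differential ratio. The benchmark for such trade-offs is to split the vertices into groups of about $s$ and to solve each group exactly. This gives ratio $s/m$ in time $O^*(2^s)$, where $O^*$ hides a polynomial in $m$ and $n$. Taking $s=O(\log m)$ gives Halldórsson's polynomial-time ratio $\Omega(\log m/m)$ [13], and we know of no better one for general instances. Better ratios are known for small sets [2], for graphs [9], and for 3-uniform hypergraphs with very large independent sets [6].

On the other hand, ratio $m^{\varepsilon-1}$ is NP-hard to achieve [14, 21]. Ratio $2^{(\log m)^{3/4+\varepsilon}}/m$ is hard unless NP has randomized quasi-polynomial algorithms [17]. The time lower bounds of [5] concern values of $s$ polynomial in $m$. For the standard ratio, a form of exhaustive search is optimal if the algorithm may only test whether a subfamily is a cover [8].

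The algorithms of [3], however, receive the elements explicitly, and their time bounds allow a polynomial in $n$. Many elements thus buy time, while few elements may reveal structure. This suggests a question: *how far does the polynomial part of the differential trade-off extend, and does the cost $2^s$ take over right after it?*

We locate the change at $s=(\log m)^{2\pm o(1)}$. A randomized algorithm is said to achieve a ratio if it always returns a cover and meets the ratio with probability at least $2/3$.

**Theorem 1.** *For every fixed $c<2$, a randomized algorithm polynomial in $m$ and $n$ achieves differential ratio $(\log m)^c/m$ for MIN SET COVER.*

The *randomized Satisfiability Hypothesis* (rSH) [19, 20] states that, for every $\varepsilon>0$, no bounded-error algorithm decides 3SAT in time $2^{O(N^{1-\varepsilon})}$, where $N$ counts variables and clauses. It is unaffected by the recent refutations of the Exponential Time Hypothesis [19].

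**Theorem 2.** *Assume rSH, and fix $c>2$ and $\varepsilon>0$. No randomized algorithm achieves differential ratio $(\log m)^c/m$ for MIN SET COVER in time $O^*(2^{(\log m)^{c-\varepsilon}})$. In particular, none does so in polynomial time.*

Under rSH, general instances are therefore strictly harder than graphs, for which Feige [9] achieves ratio $\Omega(\log^3m/(m(\log\log m)^2))$. The case $c=2$ and the derandomization of Theorem 1 remain open.

The algorithm uses moment relaxations [18], conditioning [1, 6], and rounding interleaved with cutting planes [4]. From Kelley and Meka [16] (see also [15]) we borrow density increments, and the use of nonnegative odd moments to turn a deficit into an excess. The main new step is Lemma 3, which makes the loss almost linear in the size of the edges. The exponent 2 depends on this. The reduction combines Dinur's PCP [7], the decoding of tensor codes in [10], and disperser amplification in the manner of [21]. Its edges are local refutations, as are the clauses of Guruswami and Ren [12].

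Below, $V$ is the set of $m$ vertices, $\log$ has base 2, and $x_+=\max(x,0)$. We assume that $m$ is large, since small instances can be solved exactly. Section 2 proves Theorem 1 and records a consequence for bounded frequency. Section 3 proves Theorem 2.

## 2 Approximation below the threshold

### 2.1 Moment vectors

Fix $\varepsilon\in(0,1/20]$. Let $s\ge4$ be an integer and let $k$ be a power of two with $2\le k\le s$. Set

$$d=Mk,\qquad \Lambda=\lceil Mk^{1+26\varepsilon}\ln s\rceil,\qquad \eta=1/\Lambda,\qquad \zeta=\eta\,(8s)^{-d}.$$

Here $M$ is a large integer depending only on $\varepsilon$, chosen in Section 2.4. Constants in this section may depend on $\varepsilon$.

A *moment vector* $y$ has an entry $y_S\in[0,1]$ for each $S\subseteq V$ with $|S|\le2d$, and satisfies:

- $y_\emptyset=1$, and $y_S=0$ whenever $S$ is not independent;
- the matrix $(y_{S\cup S'})_{|S|,|S'|\le d}$ is positive semidefinite (PSD).

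An independent set $I$ gives the moment vector $y^I$, with $y^I_S=1$ if $S\subseteq I$ and $y^I_S=0$ otherwise. For a tuple $A$ of vertices, $|A|$ is its length and $y_A$ refers to the set of its entries. Juxtaposition of tuples denotes concatenation.

Write $y_{S*}$ for the vector $(y_{S\cup\{v\}})_{v\in V}$, and $y_*$ when $S=\emptyset$. For $u\in\mathbb R^V$, put $\|u\|=(\frac1m\sum_v|u_v|^\Lambda)^{1/\Lambda}$. A *weighting* is a nonnegative rational vector $w$ with $\frac1m\sum_vw_v^{\Lambda/(\Lambda-1)}\le1$. By Hölder's inequality,
$$w(u):=\frac1m\sum_vw_vu_v\le\|u\|.$$
We write $w(I)$ for $w(y^I_*)$, so that $w(I)\le1$.

For $\tau\in[1/s,1]$, a moment vector is *$\tau$-stable* if

$$\|y_*\|\ge\tau-\zeta\qquad\text{and}\qquad\|y_{S*}\|\le(1+\eta)\tau y_S+\zeta\quad\text{for all }|S|<d.\tag{1}$$

Informally, no conditioning noticeably increases the norm of the marginals. A stable vector defines the distribution $\mu(v)=y_v^\Lambda/(m\|y_*\|^\Lambda)$ on $V$.

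The algorithm rests on two propositions, proved in Sections 2.3 and 2.4.

**Proposition 1.** *Given a weighting $w$ and a rational $\tau\in[1/s,1]$, one can compute one of the following, in time polynomial in $m^d$, $\Lambda$, $\log(1/\zeta)$ and the input length:*

1. *a $\tau$-stable moment vector;*
2. *an explicit distribution of weightings $w'$ such that every independent set $I$ with $w(I)\ge\tau$ satisfies $\Pr[w'(I)\ge(1+\eta)\tau]\ge\zeta/4$.*

**Proposition 2.** *Let $y$ be $\tau$-stable. Then $\mu(v)\le(2s)^\Lambda/m$ for all $v$, and $k$ vertices drawn independently from $\mu$ contain an edge with probability at most $s^{-k}$.*

### 2.2 A randomized algorithm

Consider the following procedure, called `Sample`:

1. set $w:=(1,\dots,1)$ and $\tau:=1/s$;
2. apply Proposition 1; if it returns a distribution, draw a new $w$ from it, multiply $\tau$ by $1+\eta$, and repeat this step, failing if $\tau>1$;
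3. once a stable vector is returned, draw $s$ vertices independently from $\mu$.

**Proposition 3.** *Suppose that $(2s)^\Lambda\le\sqrt m$, and that either $n\le m^{k/4}$ or every edge has at most $k$ vertices. If some independent set has size at least $m/s$, then `Sample` returns an independent set of size $s$ with probability $\exp(-O(k\Lambda\log^2s))$. Its running time is $m^{O(k)}n^{O(1)}$.*

**Proof.** Let $I$ be such a set. Initially $w(I)\ge\tau$, and each draw in step 2 preserves this inequality with probability at least $\zeta/4$. There are at most $2\Lambda\ln s+1$ draws, and $\ln(4/\zeta)=O(k\log s)$. So all draws preserve it with probability $\exp(-O(k\Lambda\log^2s))$. In that case $\tau\le w(I)\le1$ throughout, and step 3 is reached.

In step 3 we have $\mu(v)\le m^{-1/2}$ and $s\le m^{1/8}$. The sample can fail in three ways.

- It repeats a vertex, with probability at most $s^2m^{-1/2}=o(1)$.
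- It contains an edge of size at most $k$, with probability at most $\binom sk s^{-k}\le1/2$.
- It contains a larger edge. Such edges exist only if $n\le m^{k/4}$, so the probability is at most $n(sm^{-1/2})^{k+1}=o(1)$.

Step 3 thus succeeds with probability at least $1/3$. The time bound follows from Proposition 1. ∎

Now fix $c\in(1,2)$ and choose $\varepsilon$ with $(c-1)(1+26\varepsilon)<1$. Continuing the numbering of [3], we call the following algorithm `DSC4`:

1. set $s=\lceil(\log m)^c\rceil$;
2. if $n\ge s^s$, draw $2(2s)^s$ uniformly random $s$-subsets of $V$;
3. otherwise, let $k\ge2$ be the least power of two with $m^{k/4}\ge n$, and run `Sample` $m^k$ times;
4. if an independent set of size $s$ was found, return its complement; otherwise return a cover that omits one set, or $\mathcal S$ if no set can be omitted.

**Proof of Theorem 1.** If every independent set has fewer than $m/s$ vertices, the fallback in step 4 already has ratio at least $s/m$. Otherwise it suffices to find an independent set of size $s$.

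In step 2, each draw succeeds with probability at least $(2s)^{-s}$. In step 3 we have $n<s^s$, so $k=O((\log m)^{c-1}\log\log m)$. Hence $k\le s$ and $\Lambda\log^2s=o(\log m)$. Proposition 3 applies, and each run succeeds with probability at least $2m^{-k}$. In both cases the algorithm fails with probability at most $e^{-2}$.

As for the running time, $(2s)^s\le n^2$ in step 2, and $m^k\le\max(m^2,n^8)$ in step 3. ∎

The same procedure does much better when the *frequency*, the largest number of sets containing an element, is bounded. This case includes graphs.

**Corollary 1.** *For every fixed bound on the frequency, a randomized polynomial algorithm achieves differential ratio $2^{(\log m)^{1/3}}/m$.*

**Proof.** Let $k\ge2$ be a fixed power of two that bounds the frequency, and let $s=\lceil2^{(\log m)^{1/3}}\rceil$. Then $\Lambda=O(\log s)$. By Proposition 3, a run of `Sample` succeeds with probability $\exp(-O(\log^3s))=m^{-O(1)}$. Repeat it polynomially many times and finish as in step 4 of `DSC4`. ∎

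### 2.3 Finding a stable vector

**Proof of Proposition 1.** Take as coordinates the entries $y_S$ with $S$ nonempty and independent, and let $n_0\le m^{2d}$ be their number. If $n_0=0$, outcome 2 holds vacuously. The moment vectors form a convex set $\mathcal K\subseteq[0,1]^{n_0}$. Its volume is at least $1/n_0!$, which is the volume of the simplex spanned by the $y^I$ with $|I|\le2d$.

Call the following affine functions *payoffs*, where $w'$ is a weighting and $|S|<d$:

$$L_0(y)=\tau-w(y_*),\qquad L_{S,w'}(y)=w'(y_{S*})-(1+\eta)\tau y_S.$$

On the cube they take values in $[-2,1]$.

If $y\in\mathcal K$ is not stable, we can find a payoff with $L(y)\ge\zeta/2$. When the first condition of (1) fails, take $L_0$. When the second fails for $S$, take $L_{S,w'}$, where $w'_v$ is $(y_{S\cup\{v\}}/\|y_{S*}\|)^{\Lambda-1}$ rounded down with error at most $\zeta/2$.

Run the central-cut ellipsoid method [11, Theorem 3.2.1], treating each center $y$ as follows.

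- If $y\notin\mathcal K$, cut with a linear inequality valid for $\mathcal K$. Gaussian elimination provides one when the matrix is not PSD.
- If $y$ is stable, return it.
- Otherwise, find a payoff $L$ as above and cut with $L\le\zeta/2$.

Suppose that no stable vector is met. Let $P\supseteq\mathcal K$ be the part of the cube defined by the cuts of the first kind, and let $L_1,\dots,L_h$ be the payoffs found. After polynomially many iterations, the polytope
$$Q=\{y\in P:\ L_i(y)\le\zeta/2\text{ for all }i\}$$
has volume less than $(\zeta/12)^{n_0}/n_0!$.

No $y^\circ\in P$ has $L_i(y^\circ)\le\zeta/4$ for all $i$, since $Q$ would then contain $y^\circ+(\zeta/12)(\mathcal K-y^\circ)$. By linear programming duality, we can therefore compute a distribution on the $L_i$ whose mean is at least $\zeta/4$ at every point of $P$. Draw a payoff from it, and output $w'$ for $L_{S,w'}$ and $w$ for $L_0$.

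Let $I$ be independent with $w(I)\ge\tau$. Then $y^I\in P$ and payoffs are at most 1, so the drawn payoff is positive at $y^I$ with probability at least $\zeta/4$. A positive payoff is not $L_0$. Hence it is some $L_{S,w'}$ with $S\subseteq I$ and $w'(I)>(1+\eta)\tau$. ∎

### 2.4 Rounding a stable vector

Stability implies that few tuples are much more likely than their marginals predict. We must deduce that few tuples are impossible. We do this for blocks of length $1,2,4,\dots,k$ in turn. Losing a large constant factor at each doubling would cost a power of $k$. To avoid this, whenever two halves of a tuple are negatively correlated, we find a further conditioning that raises a bounded convex potential.

Put $\nu=\|y_*\|$. By (1), $\nu\ge(1-\eta)\tau\ge1/(2s)$, which proves the bound on $\mu(v)$. From now on, tuples have their entries in the support of $\mu$, and sets of tuples are measured by products of $\mu$.

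Call $v$ *heavy* if $y_v\ge\nu/2$. The other vertices have measure at most $2^{-\Lambda}$. Call a tuple $S$ *admissible* if $y_S\ge(\nu/4)^{|S|}$. For such an $S$, define

$$F(A\mid S)=\frac{y_{SA}}{y_S\prod_{v\in A}y_v},$$

where the product counts multiplicities.

**Lemma 1.** *If $S$ is admissible and $|S|+j\le d$, then $\mathbb E_{A\sim\mu^j}F(A\mid S)^\Lambda\le e^{4j}$.*

**Proof.** Let $a_i$ be the $L^\Lambda$-norm of $A\mapsto y_{SA}$ under the uniform measure on $V^i$. By (1) and Minkowski's inequality, $a_{i+1}\le(1+\eta)\tau a_i+\zeta$. Hence $a_j\le(1+\eta)^j(\tau^jy_S+j\zeta)$. Admissibility gives $\zeta\le\eta\tau^jy_S$, so
$$a_j\le e^{2j\eta}\tau^jy_S\le e^{4j\eta}\nu^jy_S.$$
The expectation in the statement is at most $(a_j/(\nu^jy_S))^\Lambda$. ∎

Let $D=\log k$. At *level* $i\in\{0,\dots,D\}$, a $k$-tuple $T$ is cut into $r=k/2^i$ consecutive *blocks* of length $j=2^i$. The tolerance at this level is

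$$t=t_i=\frac{\varepsilon}{4r}(1+17\varepsilon)^{i-D}.$$

With $\Theta=kt_0$, we have

$$t_{i+1}=(2+34\varepsilon)t_i,\qquad \frac\varepsilon4k^{-25\varepsilon}\le\Theta\le rt\le\frac\varepsilon4.\tag{2}$$

Call $T$ *$S$-regular* if $\sum_A(F(A\mid S)-1)_+\le\Theta/2$, the sum being over its blocks.

When $r\ge2$, let $T_1,T_2$ be the halves of $T$. Define $z_a=z_a(T,S)$ so that $1+tz_a$ is the average of $F(A\mid S)$ over the blocks of $T_a$. The *potential* is

$$\Psi(T,S)=\frac{e^{\varepsilon z_1}+e^{\varepsilon z_2}-2e^{-\varepsilon}}{\varepsilon}.$$

**Lemma 2.** *Let $S$ be admissible with $|S|+j\le d$.*

- *(a) The tuples that are not $S$-regular have measure at most $\chi:=\exp(5k-\Theta\Lambda/4)$.*
- *(b) If $r\ge2$ and $T$ is $S$-regular, then $z_1,z_2\le1$ and $\Psi(T,S)\le5$.*
- *(c) If moreover $\Psi(T,S)\ge0$, then $z_1,z_2\ge-4$ and $z_1+z_2\ge-2-32\varepsilon$, and every block satisfies $1/2\le F(A\mid S)\le2$.*

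**Proof.** (a) For a tuple that is not regular, $\prod_A\max(1,F(A\mid S))>1+\Theta/2$. The blocks are independent, so by Lemma 1 the $\Lambda$-th moment of this product is at most $(1+e^{4j})^r\le e^{5k}$. Apply Markov's inequality.

(b) This follows from $\Theta\le rt$.

(c) We have $e^{\varepsilon z_a}\ge2e^{-\varepsilon}-e^\varepsilon\ge e^{-4\varepsilon}$. Since $e^x\le1+x+x^2$ for $x\le1$,
$$2-2\varepsilon\le e^{\varepsilon z_1}+e^{\varepsilon z_2}\le2+\varepsilon(z_1+z_2)+32\varepsilon^2.$$
Finally, the numbers $F(A\mid S)-1$ sum to at least $-4rt$, their positive parts sum to at most $rt/2$, and $rt\le1/80$. ∎

For blocks $A$ and $B$, put
$$\operatorname{cov}_S(A,B)=F(AB\mid S)-F(A\mid S)F(B\mid S).$$
This kernel is PSD, being a rescaled Schur complement in the moment matrix. Extend it to halves of tuples by averaging over their blocks in each argument. It remains PSD.

**Lemma 3.** *There are constants $\gamma\in(0,1)$ and $M_0,M_1\ge3$, depending only on $\varepsilon$, with the following property. Let $r\ge2$, let $S$ be admissible with $|S|+2j\le d$, and let $p\ge k$ satisfy $\chi\le e^{-M_0Dp}$. Let $\mathcal E$ be a set, of measure at least $e^{-p}$, of $S$-regular tuples $T$ with heavy entries such that*
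$$\Psi(T,S)\ge0\qquad\text{and}\qquad\operatorname{cov}_S(T_1,T_2)<-\varepsilon t.$$
*Then there is a $j$-tuple $A$ such that $SA$ is admissible and the set*
$$\{T\in\mathcal E:\ \Psi(T,SA)\ge\Psi(T,S)+\gamma\}$$
*has measure at least $\exp(-p(1+M_1D/r))$.*

**Proof.** Put
$$\beta=\varepsilon^2/1000,\qquad\gamma=\beta^2/\varepsilon,\qquad\theta=\beta\varepsilon/16,\qquad\rho=e^{-M_1Dp/r}.$$
Call a $j$-tuple $A$ *usable* if its entries are heavy and $1/2\le F(A\mid S)\le2$. Then $SA$ is admissible. By Lemma 2(c), every block of a member of $\mathcal E$ is usable. Say that a usable $A$ *helps* $T$ if
$$G(T,A):=\Psi(T,SA)-\Psi(T,S)\ge\gamma.$$

Suppose that the conclusion fails. Then each usable $A$ helps less than a fraction $\rho$ of $\mathcal E$. By Markov's inequality, there is $\mathcal E_0\subseteq\mathcal E$, of measure at least $e^{-p}/2\ge e^{-2p}$, such that for each $T\in\mathcal E_0$ the $j$-tuples helping $T$ have measure at most $2\rho$.

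For $T\in\mathcal E_0$, let $\lambda_a(T)=e^{\varepsilon z_a(T,S)}\in[1/2,2]$. Let $\lambda_a=0$ outside $\mathcal E_0$. Define

$$\Gamma_{ab}(T,T')=\frac{\lambda_a(T)\lambda_b(T')\operatorname{cov}_S(T_a,T'_b)}{t},\qquad K=\sum_{a,b\in\{1,2\}}\Gamma_{ab}+\beta\Gamma_{11}+\beta\Gamma_{22}.$$

We bound $\Pr[K\ge\theta]$ from both sides, for independent $T,T'\sim\mu^k$.

*Lower bound.* There are vectors $u_a(T)$ with $\Gamma_{ab}(T,T')=\langle u_a(T),u_b(T')\rangle$. Thus $K$ is the sum of the three PSD kernels $\sum_{a,b}\Gamma_{ab}$, $\beta\Gamma_{11}$ and $\beta\Gamma_{22}$. Products of PSD kernels are PSD, and so have nonnegative mean.

Let $q$ be an even integer in $[12p,12p+2]$. Two applications of Cauchy–Schwarz show that, with probability at least $e^{-8p}$, all four tuples $T_1T_2$, $T_1T_2'$, $T_1'T_2$, $T_1'T_2'$ lie in $\mathcal E_0$. On this event $\Gamma_{12}\le-\varepsilon/4$. Hence $\mathbb E\,\Gamma_{12}^q\ge(\varepsilon/8)^q$. Moreover,

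$$\mathbb E\,\Gamma_{12}^q=\langle\mathbb E\,u_1^{\otimes q},\mathbb E\,u_2^{\otimes q}\rangle\le\max_a\mathbb E\,\Gamma_{aa}^q\le\beta^{-q}\,\mathbb E K^q.$$

So $\mathbb EK^q\ge(2\theta)^q$. The odd moment $\mathbb EK^{q+1}$ is nonnegative, and therefore

$$\mathbb E K_+^{q+1}\ge\tfrac12\,\mathbb E|K|^{q+1}\ge\tfrac12(2\theta)^{q+1}\ge2\theta^{q+1}.\tag{3}$$

We will take $M_0\ge30$. The hypothesis on $\chi$ then gives $\Lambda\ge30p\ge2q+2$. On $\mathcal E_0\times\mathcal E_0$, the quantity $|\operatorname{cov}_S(T_a,T'_b)|$ is at most 4 plus an average of terms $F(AB\mid S)$. By Lemma 1, each such term has $L^\Lambda$-norm at most $e^{8j/\Lambda}\le2$. So $K$ has $L^\Lambda$-norm at most $120/t$.

By (3), the event $K\ge\theta$ contributes at least $\theta^{q+1}$ to $\mathbb EK_+^{q+1}$. Cauchy–Schwarz now gives

$$\Pr[K\ge\theta]\ge(\theta t/120)^{2q+2}\ge e^{-M_2Dp}.\tag{4}$$

Here $M_2$ depends only on $\varepsilon$, because $t\ge(\varepsilon/4)k^{-3}$ by (2).

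*Upper bound.* Let $K(T,T')\ge\theta$, so that $T,T'\in\mathcal E_0$. For a block $A$ of $T'$, put $\delta_a(A)=z_a(T,SA)-z_a(T,S)$. The identity
$$\operatorname{cov}_S(B,A)=F(A\mid S)\bigl(F(B\mid SA)-F(B\mid S)\bigr)$$
gives

$$K(T,T')=\sum_b\lambda_b(T')\operatorname*{avg}_{A\text{ block of }T'_b}F(A\mid S)\Bigl[\sum_a\lambda_a(T)\delta_a(A)+\beta\lambda_b(T)\delta_b(A)\Bigr].$$

On the other hand, $G(T,A)=\sum_a\lambda_a(T)(e^{\varepsilon\delta_a(A)}-1)/\varepsilon$. For every real $x$,
$$e^x-1\ge x\qquad\text{and}\qquad e^x-1\ge(1+\beta)x-\beta^2/2.$$
Hence the bracket is at most $G(T,A)+\gamma$.

Suppose also that $T$ is $SA$-regular for every block $A$ of $T'$. Then $G(T,A)\le5$ by Lemma 2(b). If a fraction $\varphi$ of the blocks of $T'$ help $T$, we obtain $\theta\le8(2\gamma+5\varphi)$. Since $\theta>56\gamma$, this forces $\varphi\ge\gamma$.

The blocks of $T'$ are independent, and each helps a given $T\in\mathcal E_0$ with probability at most $2\rho$. Lemma 2(a) bounds the probability that our regularity assumption fails for some usable block by $r\chi$. Using $r\le k\le p$, we get

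$$\Pr[K\ge\theta]\le2^r(2\rho)^{\gamma r}+r\chi\le e^{(2-\gamma M_1)Dp}+e^{(1-M_0)Dp}.$$

With $M_1=(M_2+3)/\gamma$ and $M_0=\max(30,M_2+2)$, this contradicts (4). ∎

**Proof of Proposition 2.** Put

$$p^*=2k\ln s\,\prod_{l=1}^D\bigl(1+M_1D/2^l\bigr)^{12/\gamma}.$$

The product is $\exp(O(\log^2(2D)))$, so $Dp^*=O(k^{1+\varepsilon}\ln s)$. By (2), $\Theta\Lambda\ge(\varepsilon/4)Mk^{1+\varepsilon}\ln s$. We can therefore fix $M\ge6/\gamma+1$, depending only on $\varepsilon$, so that $\chi\le e^{-M_0Dp^*}$ and $k2^{-\Lambda}\le s^{-k}/2$.

Suppose that the $k$-tuples containing an edge have measure more than $s^{-k}$. For each level $i$ we construct an admissible $S$ and a set $\mathcal E$ of measure at least $e^{-p}$, with $k\le p\le p^*$. Every $T\in\mathcal E$ will contain an edge, have heavy entries, and satisfy

$$\operatorname*{avg}_{A\text{ block of }T}F(A\mid S)\ge1-t_i.\tag{5}$$

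At level 0, take $S$ empty and $p=2k\ln s$, and let $\mathcal E$ consist of all tuples with heavy entries that contain an edge. Here $F(v\mid S)=1$ for every vertex, so (5) holds.

Consider a level $i<D$. By convexity, (5) implies $\Psi(T,S)\ge0$ on $\mathcal E$. We proceed in rounds. A round first discards the tuples that are not $S$-regular, which removes at most half of $\mathcal E$. One of two cases then occurs.

*Case 1: the remaining tuples with $\operatorname{cov}_S(T_1,T_2)<-\varepsilon t$ have measure at least $e^{-p-2}$.* Apply Lemma 3 to them. Replace $S$ by $SA$ and $\mathcal E$ by the set that the lemma provides, and start a new round.

*Case 2: those with $\operatorname{cov}_S(T_1,T_2)\ge-\varepsilon t$ have measure at least $e^{-p-2}$.* For such a $T$, Lemma 2 shows that the average of $F(AB\mid S)$ over all blocks $A$ of $T_1$ and $B$ of $T_2$ is

$$(1+tz_1)(1+tz_2)+\operatorname{cov}_S(T_1,T_2)\ge1-(2+32\varepsilon)t-4t^2-\varepsilon t\ge1-t_{i+1}.$$

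So one of the $r/2$ cyclic matchings between the blocks of $T_1$ and those of $T_2$ has average at least $1-t_{i+1}$. A single matching serves at least a fraction $2/r$ of these tuples. Keep that fraction, and permute the coordinates so that matched blocks become adjacent. This preserves the measure and gives (5) at level $i+1$.

Each round multiplies $p$ by at most $(1+M_1D/r)^2$. Each occurrence of Case 1 raises the minimum of $\Psi$ on $\mathcal E$ by $\gamma$. Since $\mathcal E$ has measure more than $\chi$, it contains a regular tuple, for which $\Psi\le5$. A level thus has at most $6/\gamma$ rounds. It follows that $p\le p^*$ and $|S|\le6k/\gamma\le d-k$ throughout, which justifies every use of Lemmas 2 and 3.

At level $D$ there is a single block, and (5) gives $F(T\mid S)>0$ for $T\in\mathcal E$. But $T$ contains an edge, so $y_{ST}=0$. This is a contradiction. ∎

## 3 Hardness above the threshold

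We use the following form of the PCP theorem [7]. There are a constant $\gamma_0>0$ and a polynomial-time map from 3CNF formulas of size $N_0$ to 3CNF formulas $\psi$ of size $N\le N_0\log^{O(1)}N_0$. It preserves satisfiability. If the input is unsatisfiable, every assignment falsifies at least a fraction $\gamma_0$ of the clauses of $\psi$.

### 3.1 The construction

Fix $b>2$, and set $\ell=\lceil N^{1/b}\rceil$ and $m=2^\ell$. The remaining notation is local to this section. Let $D=\lceil\sqrt{\log N}\rceil$ and $h=\lceil N^{1/D}\rceil$, and let $p$ be a prime with $Dh<p\le2Dh$.

Identify the variables of $\psi$ with distinct points of $\{0,\dots,h-1\}^D\subseteq\mathbb F_p^D$. A *line* is an axis-parallel line of $\mathbb F_p^D$. There are $R=Dp^{D-1}=N^{1+o(1)}$ lines. A *polynomial on a line* has degree less than $h$ in the free coordinate. Set

$$\sigma=\lceil3\log N\rceil,\qquad\kappa=\Bigl\lceil\frac{\sigma^D\ln p+2}{\gamma_0}\Bigr\rceil,\qquad L=3\kappa p\sigma^D,\qquad\delta=\frac1{8DL},$$

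$$t=\Bigl\lceil\frac{4\ell}\delta\Bigr\rceil,\qquad s_0=\Bigl\lceil\frac{6thR\log p}{\ell}\Bigr\rceil,\qquad f=\Bigl\lceil\frac{Ls_0t}{\delta R}\Bigr\rceil.$$

Then $p$, $L$ and $1/\delta$ are $N^{o(1)}$, while $t$ and $f$ are $\ell N^{o(1)}$, and $s_0=N^{1+o(1)}$.

A *test* is a pair $(U,u)$, where $U$ is a set of at most $L$ lines and $u\in\mathbb F_p^D$. It *reads* a variable $x$ if all the points $x+\xi u$, for $\xi\in\mathbb F_p\setminus\{0\}$, lie on lines of $U$. A function $G$ from the union of these lines to $\mathbb F_p$ makes such a variable true exactly when

$$-\sum_{\xi\ne0}G(x+\xi u)=1.\tag{6}$$

We call $G$ a *local solution* of the test if it is a polynomial on each line of $U$ and satisfies every clause all of whose variables are read.

The hypergraph is built as follows:

1. each of the $m$ vertices makes $t$ independent draws; a draw picks a uniformly random line and *forbids* each polynomial on it independently with probability $1/(4t)$;
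2. a nonempty set $E$ of at most $f$ vertices is an edge if, for some test, every local solution restricts on some line of the test to a polynomial forbidden by a vertex of $E$.

To make the $m$ sets of the covering instance distinct, one may also add the edges $V\setminus\{v\}$. This changes nothing below.

There are at most $(m+1)^f$ candidate edges, and each is checked in time $2^{N^{o(1)}}$. The construction thus takes time $2^{N^{2/b+o(1)}}$.

### 3.2 Analysis of the reduction

**Proposition 4.** *With probability $1-o(1)$, the hypergraph has an independent set of size $m/2$ if $\psi$ is satisfiable, and none of size $s_0$ otherwise.*

**Proof.** Suppose first that $\psi$ is satisfiable. Extend a satisfying assignment to a polynomial $P$ on $\mathbb F_p^D$ with individual degrees less than $h$. Its total degree is less than $p-1$, so $\sum_{\xi\in\mathbb F_p}P(x+\xi u)=0$ for all $x$ and $u$. Hence $P$ gives a local solution of every test, and the vertices that forbid no restriction of $P$ form an independent set. Each vertex belongs to this set independently with probability at least $3/4$, so its size is at least $m/2$ with probability $1-o(1)$.

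Suppose now that $\psi$ is unsatisfiable. For $J\subseteq V$, the *list* of a line consists of the polynomials on it that no vertex of $J$ forbids. We first show that, with probability $1-o(1)$:

$$\text{whenever }|J|=s_0,\text{ fewer than }\delta R\text{ lines have a list of size at least }4t.\tag{7}$$

There are at most $p^{5thR}$ ways to choose at least $\delta R$ lines and $4t$ polynomials on each. A draw forbids one of the chosen polynomials with probability at least $\delta/2$. So a vertex forbids none of them with probability at most $e^{-\delta t/2}\le m^{-2}$. By a union bound, (7) fails with probability at most $p^{5thR}m^{s_0}m^{-2s_0}=o(1)$.

Assume (7), and fix $J$ with $|J|=s_0$. We show that $J$ contains an edge. Call a line *light* if its list has size less than $4t$ and at most $s_0t/(\delta R)$ vertices of $J$ have drawn it. At most $2\delta R$ lines are not light. In each direction, this is a fraction at most $1/(4L)$ of the lines.

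Choose independent uniform tuples $Z_1,\dots,Z_D\in\mathbb F_p^\sigma$ and a uniform $u\in\mathbb F_p^D$. A line in direction $i$ is *good* if it is light and any two distinct members of its list differ at some entry of $Z_i$. Distinct polynomials agree on fewer than $p/2$ points. So a given light line fails to be good with probability at most $16t^22^{-\sigma}\le1/(4L)$.

For a point $x$, let $U(x)$ consist of the lines

$$\{(x_1,\dots,x_{i-1},\ast,z_{i+1},\dots,z_D)\},\qquad1\le i\le D,\quad z_l\in Z_l.$$

There are at most $\sigma^D$ of them, and their union contains $x$ and the grid $Z=Z_1\times\dots\times Z_D$.

Suppose that all these lines are good, and that a function $G$ on their union restricts to a member of the list on each. Then $G|_Z$ determines $G(x)$. Indeed, by induction on $i$, the lines in direction $i$ determine $G$ on $\{x_1\}\times\dots\times\{x_i\}\times Z_{i+1}\times\dots\times Z_D$.

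For $g:Z\to\mathbb F_p$, let $G_g(x)$ be the value determined by $G|_Z=g$. Put $G_g(x)=0$ if some line of $U(x)$ is not good or if no such $G$ exists. Applying rule (6) to $G_g$ defines an assignment of all the variables. We obtain at most $p^{\sigma^D}$ assignments, and each falsifies at least a fraction $\gamma_0$ of the clauses.

Now draw $\kappa$ clauses independently and uniformly. The probability that one of these assignments satisfies all of them is at most $p^{\sigma^D}e^{-\gamma_0\kappa}\le e^{-2}$.

Let $U$ be the union of the sets $U(x+\xi u)$, over all variables $x$ of the drawn clauses and all $\xi\ne0$. It is given as a list of at most $L$ lines. Each listed line in direction $i$ is uniform among the lines in that direction and independent of $Z_i$. Hence all of them are good with probability at least $1/2$.

We may thus fix the choices so that all lines of $U$ are good and none of the assignments satisfies all the drawn clauses. Let $E$ be the set of vertices of $J$ that have drawn a line of $U$, or any single vertex of $J$ if there are none. Then $1\le|E|\le f$.

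Suppose that a local solution $G$ of $(U,u)$ has no restriction forbidden by $E$. Its restrictions then lie in the lists. For $g=G|_Z$, it follows that $G$ agrees with $G_g$ at all the points $x+\xi u$ above. The assignment of $g$ therefore satisfies all the drawn clauses, a contradiction. So $E\subseteq J$ is an edge. ∎

**Proof of Theorem 2.** Suppose that such an algorithm exists, and choose $b$ with $\max(2,c-\varepsilon)<b<c$. Given a 3CNF formula, compute $\psi$, build the instance of Section 3.1, and run the algorithm on it twice. Accept if one of the returned covers leaves at least $s_0$ sets unused.

If the formula is satisfiable, a successful run leaves at least $\ell^c/2\ge N^{c/b}/2>s_0$ sets unused. Otherwise no cover leaves $s_0$ sets unused. By Proposition 4, the answer is correct with probability at least $8/9-o(1)$.

The total time is
$$2^{N^{2/b+o(1)}+O(N^{(c-\varepsilon)/b})}.$$
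Both $2/b$ and $(c-\varepsilon)/b$ are less than 1, and $N\le N_0^{1+o(1)}$. This contradicts rSH. ∎
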